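# Resolving Overlaps in Classifier Invariant Multi-PU Selection: An Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dhurandhar and Gurumoorthy label positive-unlabeled (PU) data by selecting weighted unlabeled examples whose kernel mean matches that of the positives. They ask what to do when several positive classes claim the same examples. We formalize the question as maximizing the sum of the class objectives over disjoint selections, and we determine its approximation threshold. Suppose the kernel matrix has unit diagonal, smallest eigenvalue at least $\gamma$, and Rayleigh quotient at least $\kappa>0$ on non-negative vectors. Then one convex quadratic program and one pass over the data attain the ratio $\kappa/(1+\kappa-\gamma)$ for any number of classes. For $\gamma<1$, exceeding this ratio by any fixed $\epsilon>0$ is NP-hard once the number of classes is a large enough constant. For kernels with non-negative values the threshold is $1/(2-\gamma)$, so it is $1/2$ when nothing is assumed about conditioning. For such kernels the same threshold holds, up to an arbitrarily small loss, when each class has a budget, which includes the original one-class problem. Our algorithms cover Gaussian kernels, while our hard instances use a linear kernel.**

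***Index Terms*—multi-PU learning, maximum mean discrepancy, hardness of approximation**

## I. Introduction

Learning from positive (P) and unlabeled (U) data can be done in two stages: first turn U into a weighted labeled set, then train any classifier on it. The MAPUL method of Dhurandhar and Gurumoorthy [1] carries out the first stage by greedily reducing the maximum mean discrepancy (MMD) between P and a non-negatively weighted subset of U. With $m$ examples it obtains a fraction $1-e^{-c_{2m}/\tilde C_1}$ of the optimum, where $c_{2m}$ and $\tilde C_1$ are restricted concavity and smoothness constants.

Many applications have several positive classes [3]. The closing paragraph of [1] proposes fitting U to each class separately. It asks for a theoretically justified treatment of the examples that more than one class selects. A single class without a budget poses a convex problem, so this overlap is the only source of difficulty. We determine how far a guarantee of the type in [1] can be taken in this setting.

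### A. Our contributions

(i) For $r$ classes we give a deterministic algorithm with ratio $\kappa/(\kappa+(1-\gamma)(1-1/r))$. For any kernel with unit diagonal and non-negative values, this is at least $r/(2r-1)>1/2$, whatever the data (Theorem III.2).

(ii) The limit of this ratio as $r\to\infty$ is optimal for every $\kappa>0$ and $\gamma<1$, unless $\mathsf P=\mathsf{NP}$. A constant number of classes, depending on the desired accuracy, is enough for the lower bound (Theorem III.5).

(iii) For non-negative kernels the threshold $1/(2-\gamma)$ also holds under budgets. With one class, this raises the factor in [1] to essentially $1/2$ on ill-conditioned data and rules out any further improvement over this family of kernels (Theorem III.6).

(iv) Fitting the classes separately and then redistributing the selected examples has worst-case ratio $1/r$, even for a Gaussian kernel on the line (Proposition IV.1).

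As with [1, Theorem III.3], these guarantees concern the selection objective and not the error of the classifier trained afterwards.

## II. Problem Definition

Let $U=\{u_1,\dots,u_n\}$ be the unlabeled set and $P_1,\dots,P_r$ the positive sets. Let $k$ be a positive semidefinite kernel with $k(x,x)=1$. Put $K_{ij}=k(u_i,u_j)$ and $\mu_{cj}=|P_c|^{-1}\sum_{x\in P_c}k(x,u_j)$. The objective of [1] for class $c$ is

$$
l_c(w)=\mu_c^Tw-\tfrac12w^TKw,\qquad f_c(L)=\max\{l_c(w):w\ge0,\ \mathrm{supp}(w)\subseteq L\}.
$$

Thus $f_c(L)$ is half the reduction in squared MMD that the examples in $L$ achieve for class $c$. Since an example receives at most one label, we study

$$
\mathrm{OPT}=\max\Big\{\sum_{c=1}^r f_c(L_c):\ L_1,\dots,L_r\subseteq[n]\text{ pairwise disjoint}\Big\}.\tag{1}
$$

The question is posed informally in [1], and this formalization is ours. Positive class weights can be absorbed by rescaling each $\mu_c$. The input consists of $K$ and the $\mu_c$, with rational entries.

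**Definition 1.** Let $0\le\gamma\le\kappa\le1$ be rationals with $\kappa>0$. An instance is a *$(\gamma,\kappa)$-instance* if

$$
w^TKw\ge\gamma\|w\|^2\ \text{ for all }w,\qquad w^TKw\ge\kappa\|w\|^2\ \text{ for all }w\ge0 .
$$

Here $\gamma$ is a concavity constant in the sense of [1], taken over all of U, and $\tilde C_1=1$. The value $\kappa=1$ is admissible exactly when $K$ is entrywise non-negative. In particular, every Gaussian instance is a $(0,1)$-instance.

## III. Methodology

### A. Framework

We first let the classes share examples and charge them for doing so. For $y\in\mathbb R_{\ge0}^{r\times n}$ with rows $y_c$, let $s_j=\sum_cy_{cj}$ be the total weight on example $j$. Define

$$
\Psi(y)=\sum_cl_c(y_c)-\tfrac12\sum_j\Big(s_j^2-\sum_cy_{cj}^2\Big).
$$

The charge vanishes when the rows have disjoint supports. The function $\Psi$ need not be concave, so we maximize instead the concave function

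$$
\Phi(y)=\sum_c\Big(\mu_c^Ty_c-\tfrac12y_c^T(K-\gamma I)y_c\Big)-\tfrac12\Big(1-\frac{1-\gamma}{r}\Big)\sum_js_j^2 .
$$

### B. Algorithmic Description

**Algorithm 1** Joint selection for several positive classes

> **Input:** $K$, $\mu_1,\dots,\mu_r$, and $\gamma\ge0$ with $K\succeq\gamma I$
>
> 1. Compute a maximizer $y\ge0$ of $\Phi$.
> 2. For $j=1,\dots,n$, choose a class $c$ maximizing $\mu_{cj}-\sum_{i\ne j}K_{ij}y_{ci}$ at the current $y$. Move the whole weight $s_j$ of example $j$ to that class.
> 3. Return $L_c=\mathrm{supp}(y_c)$ and the weights $y_c$.

The algorithm does not use $\kappa$, and $\gamma=0$ is always a valid input. Its output is a weighted labeled set that does not depend on any classifier.

### C. Theoretical Guarantees

All proofs are in the Appendix. We first show that resolving the overlaps loses nothing relative to $\Phi$.

**Lemma III.1.** *Started from any $y\ge0$, steps 2 and 3 return disjoint sets with $\sum_cf_c(L_c)\ge\Phi(y)$.*

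**Theorem III.2.** *On every $(\gamma,\kappa)$-instance with $r$ classes, Algorithm 1 runs in polynomial time and returns disjoint sets with*

$$
\sum_cf_c(L_c)\ \ge\ \frac{\kappa}{\kappa+(1-\gamma)(1-1/r)}\,\mathrm{OPT}\ \ge\ \frac{\kappa}{1+\kappa-\gamma}\,\mathrm{OPT}.
$$

For the lower bound we reduce from Label Cover. An instance consists of a simple biregular bipartite graph $(A,B,E)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ for each edge. Labels $\sigma$ for $a$ and $\beta$ for $b$ satisfy the edge $ab$ if $\pi_{ab}(\sigma)=\beta$. The *value* is the largest fraction of edges that one labeling satisfies. We use the following standard result.

**Label Cover theorem** ([5], [6], [7])**.** *For every $\eta>0$ it is NP-hard to distinguish value $1$ from value at most $\eta$. This holds for instances whose degrees and alphabet sizes are constants depending only on $\eta$, with both degrees at least $2$.*

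Write $m=|A|$, $q=|\Sigma|$ and $V=A\times\Sigma$. Let $d$ be the degree of the vertices of $B$, and fix an integer $t\ge2$. Consider the following random experiment.

1. Draw $b\in B$ uniformly.
2. Draw independent uniform neighbors $a_1,\dots,a_t$ of $b$.
3. Draw a uniform map $z:\Sigma'\to[t]$, and set $\psi(\beta)=a_{z(\beta)}$.

For $v=(a,\sigma)\in V$, let $\varphi_v$ be the indicator of the event that $a\sim b$ and $\psi(\pi_{ab}(\sigma))=a$. Define matrices indexed by $V$:

$$
G_{vv'}=m\,\mathbb E[\varphi_v\varphi_{v'}],\qquad H_{vv'}=m\,\mathbb E\big[\mathbb E[\varphi_v|b]\,\mathbb E[\varphi_{v'}|b]\big],\qquad \bar G=\frac{G-H}{1-1/d}.
$$

For $0<\gamma<\kappa\le1$, put

$$
\rho=\kappa-\gamma,\qquad \omega=\frac1{1+\rho},\qquad \theta=1-\frac1t,\qquad M=\rho G+(1-\kappa)\bar G .
$$

Given a list $v_1,\dots,v_s$ of elements of $V$, possibly with repetitions, define its *worth* as

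$$
\max_{x\in\mathbb R^s_{\ge0}}\Big(\sum_ix_i-\frac\gamma2\sum_ix_i^2-\frac12\sum_{i,j}M_{v_iv_j}x_ix_j\Big).
$$

The next two lemmas show that, for large $t$, the best worth of $m$ elements drops from $m/(2\kappa)$ to at most about $m\omega/2$ between the two cases of Label Cover.

**Lemma III.3.** *The matrices $G$ and $\bar G$ are positive semidefinite with unit diagonal, and $G$ is entrywise non-negative. Both vanish at $((a,\sigma),(a',\sigma'))$ unless $a$ and $a'$ have a common neighbor.*

*If the Label Cover value is $1$, there is a set $O\subseteq V$ of size $m$ such that every subset of $O$ of size $m-e$ has worth at least $\frac m{2\kappa}-\frac{3e}{2\kappa^2}$.*

**Lemma III.4.** *Let $T=4t/\rho$ and $\eta=1/(tT^3)$. If the Label Cover value is at most $\eta$, then every list of length $s\ge0$ has worth at most*

$$
\frac{\omega^2}{2\theta}(s+\rho m)+\frac m{4t}.
$$

Problem (1) has no budget, and all its classes share one kernel. The main step is therefore to make competition among the classes act as a budget. We place copies of the construction on the axis-parallel lines of a grid, and we use tensor powers to obtain a single kernel that has the right form on every line.

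**Theorem III.5.** *Fix $\gamma<1$ and $\kappa$ as in Definition 1, and fix $\epsilon>0$. There is a constant $r_0$ such that, for every fixed $r\ge r_0$, it is NP-hard to approximate (1) within*

$$
\frac{\kappa}{1+\kappa-\gamma}+\epsilon
$$

*on $(\gamma,\kappa)$-instances with $r$ classes. This holds for the linear kernel on unit vectors. When $\kappa=1$, these vectors can be taken to have non-negative coordinates.*

Theorems III.2 and III.5 match. For non-negative kernels the threshold is $1/(2-\gamma)$. If only $K\succeq\gamma I$ is assumed, with $\gamma>0$, it is $\gamma$. Non-negativity of the kernel is thus what keeps the ratio bounded away from zero.

**Budgets:** Now add constraints $|L_c|\le m_c$ to (1), where the $m_c$ are positive integers. For $r=1$ this is problem (3) of [1].

**Theorem III.6.** *Fix a rational $\gamma\in[0,1)$ and $\epsilon>0$. On $(\gamma,1)$-instances, the budgeted problem has a deterministic polynomial-time algorithm with ratio $(1-\epsilon)/(2-\gamma)$, for any number of classes. Achieving the ratio $1/(2-\gamma)+\epsilon$ is NP-hard, even for $r=1$.*

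To compare this with [1], observe that $\gamma\le c_{2m}\le1-\max_{i\ne j}K_{ij}$. The factor $1-e^{-c_{2m}}$ is therefore below $1/2$ as soon as two unlabeled examples have kernel value above $0.31$. It tends to zero as two examples approach each other. In the other direction, no polynomial-time guarantee under the hypothesis $c_{2m}\ge\gamma$ can exceed $1/(2-\gamma)$, unless $\mathsf P=\mathsf{NP}$.

## IV. An Example: Independent Fits

Call an example a *candidate* if it has positive weight in the maximizer of some $l_c$ over all $w\ge0$. The plan suggested in [1] distributes the candidates among the classes. Serving only the best class already gives $\max_cf_c([n])\ge\mathrm{OPT}/r$. In the worst case, no rule for distributing candidates does better.

**Proposition IV.1.** *Let $k(x,y)=e^{-(x-y)^2/2}$ on $\mathbb R$, let $\delta>0$, and let $U=\{0,\delta,\dots,(r-1)\delta\}$. Let $P_1,\dots,P_r$ be any non-empty finite subsets of $[-\delta,0)$. Every solution of (1) that uses only candidates has value at most $e^{r^2\delta^2}\,\mathrm{OPT}/r$, even if its weights are refitted.*

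All the classes choose the same example and ignore nearly equivalent substitutes. On the same data, Algorithm 1 obtains more than half of OPT.

## V. Time Complexity

Step 1 of Algorithm 1 is a convex quadratic program in $rn$ non-negative variables, which can be solved exactly in polynomial time [4]. One gradient of $\Phi$ costs $O(rn^2)$ arithmetic operations, and so does all of step 2. By Lemma III.1, an additive error in step 1 lowers the final guarantee by no more than that error. This work is done once, regardless of how many classifiers are trained.

## VI. Related Work and Discussion

The one-class guarantee of [1] also appears for the ProtoDash algorithm [2]. It descends from the analyses of greedy selection in [8], [9]. Problem (1) maximizes a weakly submodular function over a partition matroid. The general guarantees for such problems [10], [11] depend on submodularity ratios, and the available bounds on those ratios vanish with the smallest eigenvalue.

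For submodular utilities, the optimal ratio for allocating items is $1-1/e$ [12], [13]. Theorem III.5 shows that the utilities $f_c$ are strictly harder, even for non-negative kernels. Other hardness results for related selection problems include exact NP-hardness of MMD subset selection [14], and a conditional lower bound on the extra sparsity needed in sparse least squares [15]. We know of no earlier approximation threshold for (1).

Several ingredients are borrowed. Convexifying a quadratic assignment objective by changing its diagonal, and then rounding, is the method of Skutella [16]. Klimm et al. [17] exploit matrices that are both non-negative and positive semidefinite in packing problems. Theorem III.6 uses perspective terms [18] and pipage rounding [19]. The functions $\varphi_v$ are a form of Feige's partition systems [7], and Paccagnan and Gairing [20] use related systems to prove a tight factor of two for affine congestion games. Our lower bound must in addition handle free real weights, a kernel shared by all classes, and the absence of budgets. The grid construction and Lemma III.4 address these points.

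Two limitations remain. The constant $r_0$ is very large, and we do not determine the threshold for a given small number of classes. Also, our hard instances are not Gaussian, so we make no claim that the ratio $1/2$ is optimal for that particular kernel.

## Appendix

We repeatedly use the following optimality conditions. If $w$ attains $f_c(L)$, then $(Kw)_j=\mu_{cj}$ whenever $w_j>0$. Hence $\mu_c^Tw=w^TKw=2f_c(L)$.

### A. Proof of Lemma III.1

Let $\|y\|$ be the Frobenius norm. Expanding the definitions and applying Cauchy–Schwarz to each column gives

$$
\Psi(y)-\Phi(y)=\frac{1-\gamma}2\Big(\|y\|^2-\frac1r\sum_js_j^2\Big)\ge0 .
$$

Since $K_{jj}=1$, the terms of $\Psi$ that involve column $j$ add up to

$$
\sum_cy_{cj}\Big(\mu_{cj}-\sum_{i\ne j}K_{ij}y_{ci}\Big)-\tfrac12s_j^2 .
$$

For fixed $s_j$ this is affine in the column, so no move in step 2 decreases $\Psi$. At the end the rows have disjoint supports, and then $\Psi(y)=\sum_cl_c(y_c)\le\sum_cf_c(L_c)$. □

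### B. Proof of Theorem III.2

Since $\kappa>0$, OPT is finite. By Lemma III.1, $\Phi\le\mathrm{OPT}$ on the non-negative orthant. So the concave quadratic $\Phi$ attains its maximum there, and [4] finds a maximizer in polynomial time.

Let $w$ be the matrix of weights of an optimal solution, and put $p=\sum_cw_c^TKw_c$. Then $p=\sum_c\mu_c^Tw_c=2\,\mathrm{OPT}$ and $\|w\|^2\le p/\kappa$. Disjointness gives $\sum_js_j^2=\|w\|^2$. For $h\ge0$ we obtain

$$
\Phi(hw)=hp-\frac{h^2}2\Big(p+(1-\gamma)\big(1-\tfrac1r\big)\|w\|^2\Big)\ge hp-\frac{h^2p}2\Big(1+\frac{(1-\gamma)(1-1/r)}\kappa\Big).
$$

Maximize over $h$ and apply Lemma III.1. □

### C. Proof of Lemma III.3

Let $v=(a,\sigma)$. Biregularity gives $\Pr[a\sim b]=d/m$, and $\mathbb E[\varphi_v|b]=\mathbf 1\{a\sim b\}/d$. Hence $G_{vv}=1$ and $H_{vv}=1/d$. The matrices $G$ and $H$ are Gram matrices, and $G-H$ is $m$ times an average of conditional covariance matrices. All three are therefore positive semidefinite. Non-negativity of $G$ and the pattern of zeros follow from the definition of $\varphi_v$.

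For $w\in\mathbb R^V_{\ge0}$, define

$$
W_a=\sum_\sigma w_{a\sigma},\qquad g_{ab}(\beta)=\sum_{\sigma:\pi_{ab}(\sigma)=\beta}w_{a\sigma},\qquad F=\sum_vw_v\varphi_v=\sum_\beta g_{\psi(\beta)b}(\beta).
$$

Then

$$
w^TGw=m\,\mathbb EF^2,\qquad w^T(G-H)w=m\,\mathbb E\,\mathrm{Var}(F|b).\tag{2}
$$

Suppose a labeling satisfies every edge. Let $O$ consist of the pairs $(a,\sigma)$ that it uses, and take $w=\mathbf 1_O$. Then $g_{ab}$ is the indicator of the label of $b$, so $F\equiv1$.

By (2), $\mathbf 1_O^TG\mathbf 1_O=m$. As $G$ is non-negative with unit diagonal, its restriction to $O$ is the identity. Also by (2), $\mathbf 1_O^T\bar G\mathbf 1_O=0$, and so $\bar G\mathbf 1_O=0$.

Let $S\subseteq O$ have size $m-e$. Since $\bar G\preceq2G$,

$$
\mathbf 1_S^T\bar G\mathbf 1_S=\mathbf 1_{O\setminus S}^T\bar G\mathbf 1_{O\setminus S}\le2e .
$$

Giving each element of $S$ the weight $1/\kappa$ shows that its worth is at least

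$$
\frac{|S|}\kappa-\frac{\kappa|S|+2e}{2\kappa^2}\ \ge\ \frac m{2\kappa}-\frac{3e}{2\kappa^2}.\qquad\square
$$

### D. Proof of Lemma III.4

Fix $x\ge0$ and let $w_v=\sum_{i:v_i=v}x_i$. We keep the notation of Appendix C. Put $X=\mathbb E_aW_a$ and $Q=\mathbb E_aW_a^2$, with $a$ uniform in $A$. A uniform neighbor of a uniform $b$ is uniform in $A$, and the resulting edge is uniform in $E$.

*Step 1: the quadratic form.* Condition on $b$ and take $\beta\ne\beta'$. With probability $1/t$ we have $z(\beta)=z(\beta')$, and $\psi(\beta),\psi(\beta')$ are the same uniform neighbor. Otherwise they are independent uniform neighbors. Since $\sum_\beta g_{ab}(\beta)=W_a$,

$$
\mathrm{Var}(F|b)=\theta\sum_\beta\mathrm{Var}_{a\sim b}\,g_{ab}(\beta)+\frac1t\mathrm{Var}_{a\sim b}W_a .
$$

Let $\mathcal S=\mathbb E_b\sum_\beta\mathrm{Var}_{a\sim b}\,g_{ab}(\beta)$ and $\bar W_b=\mathbb E_{a\sim b}W_a=\mathbb E[F|b]$. From (2),

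$$
\frac{w^T\bar Gw}m\ge\theta\mathcal S,\qquad \frac{w^TGw}m=\theta\mathcal S+\theta\,\mathbb E_b\bar W_b^2+\frac Qt .
$$

We have $\mathbb E_b\bar W_b^2\ge X^2$ and $\rho/t=4/T$. Therefore

$$
\frac{w^TMw}m\ge\theta(1-\gamma)\mathcal S+\theta\rho X^2+\frac{4Q}T .\tag{3}
$$

*Step 2: using the small value.* Call $a$ *light* if $W_a\le T$. Write $w=w'+w''$, where $w'$ keeps the coordinates belonging to light vertices. Split $g=g'+g''$ accordingly, and let a bar denote the average over $a\sim b$. Set $J_b=\max_\beta\bar g'_b(\beta)$, so that $J_b\le T$.

Label each $b$ by a maximizing $\beta$. Give each light $a$ the label $\sigma$ with probability $w_{a\sigma}/T$, and make all remaining choices arbitrarily. The expected fraction of satisfied edges is at least $\mathbb E_bJ_b/T$. Hence $\mathbb E_bJ_b\le T\eta$, and so $\mathbb E_bJ_b^2\le T^2\eta$.

Fix $b$ and $\beta$. For each $a$, at most one of $g'$ and $g''$ is nonzero. Also $\mathbb E_{a\sim b}(g'')^2\ge(\bar g'')^2$. Thus

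$$
\mathrm{Var}_{a\sim b}\,g=\mathbb E_{a\sim b}(g')^2+\mathbb E_{a\sim b}(g'')^2-(\bar g'+\bar g'')^2\ \ge\ \mathbb E_{a\sim b}(g')^2-2\bar g'\bar g .
$$

Now sum over $\beta$ and average over $b$. Non-negativity gives $\sum_\beta g'_{ab}(\beta)^2\ge\sum_\sigma(w'_{a\sigma})^2$ and $\sum_\beta\bar g'_b(\beta)\bar g_b(\beta)\le J_b\bar W_b$. By Cauchy–Schwarz and $\mathbb E_b\bar W_b^2\le Q$,

$$
\mathcal S\ge\frac{\|w'\|^2}m-2T\sqrt{\eta Q}.\tag{4}
$$

*Step 3: bounding the worth.* We have $\frac{\theta\rho}2(X-\omega/\theta)^2\ge0$ and $1-\rho\omega=\omega$. The vertices that are not light contribute at most $Q/T$ to $X$. Hence

$$
X-\frac{\theta\rho}2X^2\le\omega X+\frac{\rho\omega^2}{2\theta}\le\frac{\omega\,\mathbf 1^Tw'}m+\frac QT+\frac{\rho\omega^2}{2\theta}.
$$

Combining this with (3) and (4) gives

$$
\mathbf 1^Tw-\tfrac12w^TMw\le\omega\,\mathbf 1^Tw'-\frac{\theta(1-\gamma)}2\|w'\|^2+m\Big(\frac{\rho\omega^2}{2\theta}+T\sqrt{\eta Q}-\frac QT\Big).
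$$

For every $Q\ge0$ we have $T\sqrt{\eta Q}-Q/T\le T^3\eta/4=1/(4t)$.

Let $\Lambda$ be the set of positions $i$ for which $v_i$ belongs to a light vertex. Then $\mathbf 1^Tw'=\sum_{i\in\Lambda}x_i$ and $\|w'\|^2\ge\sum_{i\in\Lambda}x_i^2$. After subtracting $\frac\gamma2\sum_ix_i^2$, the objective that defines the worth is at most

$$
\sum_{i\in\Lambda}\Big(\omega x_i-\frac\theta2x_i^2\Big)+\frac{\rho\omega^2m}{2\theta}+\frac m{4t}.
$$

Each of the at most $s$ summands is at most $\omega^2/(2\theta)$. □

### E. Proof of Theorem III.5

Increasing $\gamma$ or $\kappa$ only shrinks the family of instances, and the claimed threshold is continuous. We may therefore assume $0<\gamma<\kappa\le1$. Fix a large constant $t$, take $\eta$ from Lemma III.4, and start from a Label Cover instance for this $\eta$. Put $R=qt$.

*Examples and kernel.* The set U contains $t$ copies of each point of the grid $V^R$, so $n=t(qm)^R$. For examples $i,j$ at grid points $v,v'$, set

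$$
K_{ij}=\gamma\mathbf 1\{i=j\}+\rho\prod_{h=1}^RG_{v_hv'_h}+(1-\kappa)\prod_{h=1}^R\bar G_{v_hv'_h}.\tag{5}
$$

By Lemma III.3, both products define positive semidefinite matrices with unit diagonal, and the first is entrywise non-negative. Hence $K$ has unit diagonal and $K\succeq\gamma I$. For $w\ge0$ we also have $w^TKw\ge(\gamma+\rho)\|w\|^2=\kappa\|w\|^2$.

A *line in direction $h$* consists of all examples whose coordinates other than $h$ take prescribed values. There are $N=R(qm)^{R-1}$ lines, so $Nm=n$. Within a line in direction $h$, formula (5) reduces to $\gamma\mathbf 1\{i=j\}+M_{v_hv'_h}$.

*Classes.* Join two distinct elements of $V$ if their vertices in $A$ have a common neighbor. This graph has bounded degree, so we can color it greedily with a constant number $\Delta$ of colors. Both $G$ and $\bar G$ vanish between distinct elements of the same color.

A class is specified by a direction $h$ and a color for each of the other $R-1$ coordinates. It owns the lines in direction $h$ whose prescribed coordinates have those colors. There are $r_0=R\Delta^{R-1}$ classes, which is a constant, and every line has exactly one owner. Two lines with the same owner are disjoint. They differ in some prescribed coordinate whose two values have the same color, so $K$ vanishes between them.

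Let $I_c$ be the union of the lines of class $c$. Define $\nu_{cj}=1$ for $j\in I_c$. For $j\notin I_c$, define $\nu_{cj}=0$ if $\kappa=1$ and $\nu_{cj}=-n/\kappa$ otherwise. We analyze the instance with $\mu_c=\nu_c$ and rescale it at the end.

A class gains nothing from examples outside $I_c$. If $\kappa=1$, this holds because $K$ is non-negative. If $\kappa<1$, let $w$ attain $f_c(L)$ and put $p=w^TKw$. Then

$$
p=\nu_c^Tw\le\sqrt n\,\|w\|\le\sqrt{np/\kappa},
$$

so $|(Kw)_j|\le\sqrt p\le\sqrt{n/\kappa}<n/\kappa$ for every $j$. The optimality conditions force $w_j=0$ outside $I_c$.

It follows that $f_c(L_c)$ is a sum over the lines of class $c$. Each line contributes the worth of the list of $h$-th coordinates of the examples of $L_c$ on that line.

*Value at most $\eta$.* For disjoint sets $L_c$, the lengths of the $N$ lists add up to at most $n$. Lemma III.4 and $Nm=n$ give

$$
\mathrm{OPT}\le\frac{\omega^2}{2\theta}(n+\rho n)+\frac n{4t}=\frac n2\Big(\frac\omega\theta+\frac1{2t}\Big).\tag{6}
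$$

*Value $1$.* Take $O$ from Lemma III.3. Each line in direction $h$ requests one copy of each of its $m$ grid points with $v_h\in O$. A grid point $v$ then receives $Z(v)=|\{h:v_h\in O\}|$ requests. Use its $t$ copies to grant $\min(Z(v),t)$ of them, giving each copy to the owner of the requesting line.

For uniform $v$, the variable $Z(v)$ is binomial with mean $R/q=t$ and variance at most $t$. So $\mathbb E(Z-t)_+\le\sqrt t$, and at most $(qm)^R\sqrt t=n/\sqrt t$ requests are refused. Summing the bound of Lemma III.3 over all lines gives

$$
\mathrm{OPT}\ge\frac n{2\kappa}\Big(1-\frac3{\kappa\sqrt t}\Big).\tag{7}
$$

As $t\to\infty$, the ratio of (6) to (7) tends to $\kappa\omega=\kappa/(1+\kappa-\gamma)$. Choose $t$ so that this ratio is smaller than $\kappa\omega+\epsilon$. The reduction takes polynomial time, because $t,q,R$ and $\Delta$ are constants.

*Realization by data.* Let $\xi_1,\dots,\xi_n$ be vectors with Gram matrix $K-\gamma I$. Choose a rational $\lambda>0$ of polynomial length with $\lambda^2\|\nu_c\|^2\le\gamma$ for all $c$. Set

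$$
u_j=\big(\sqrt\gamma\,e_j,\ \xi_j,\ 0\big),\qquad x_c=\Big(\frac{\lambda\nu_c}{\sqrt\gamma},\ 0,\ \sqrt{1-\lambda^2\|\nu_c\|^2/\gamma}\;e_c\Big),\qquad P_c=\{x_c\}.
$$

These are unit vectors with rational inner products. The linear kernel gives the matrix $K$ and the means $\mu_c=\lambda\nu_c$, which multiplies every objective value by $\lambda^2$.

If $\kappa=1$, take $\xi_j$ to be $\sqrt\rho$ times the tensor product of the vectors representing $\sqrt m\,\varphi_{v_h}$ on the finite probability space. All coordinates are then non-negative. Finally, for $r>r_0$, add classes whose positive example is orthogonal to U. □

### F. Proof of Theorem III.6

*Hardness.* As above, assume $\gamma>0$. Take $\kappa=1$, $U=V$, $K=\gamma I+M$, $\nu=\mathbf 1$ and the budget $m$. If the Label Cover value is $1$, Lemma III.3 gives an optimum of at least $m/2$. If it is at most $\eta$, Lemma III.4 gives an optimum of at most $\frac m2(\frac\omega\theta+\frac1{2t})$. Here $\omega=1/(2-\gamma)$. Take $t$ large and realize the instance as in Appendix E.

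*Algorithm.* Let $\bar\mu=\max_{c,j}\mu_{cj}$. We may assume $\bar\mu>0$, since otherwise the optimum is zero. Consider the polytope

$$
x_{cj}\ge0,\qquad\sum_cx_{cj}\le1,\qquad\sum_jx_{cj}\le m_c,\qquad0\le y_{cj}\le\bar\mu\,x_{cj}.
$$

With the convention $0/0=0$, define on it the concave Lipschitz function

$$
\Theta(x,y)=\sum_c\Big(\mu_c^Ty_c-\tfrac12y_c^T(K-\gamma I)y_c-\tfrac12\sum_j\frac{y_{cj}^2}{x_{cj}}\Big).
$$

Let $w$ be an optimal budgeted solution, of value $p/2$. Since $K$ is non-negative with unit diagonal, $\|w\|^2\le p$, and $w_{cj}\le(Kw_c)_j\le\bar\mu$ on the support of $w$. Let $x$ be the indicator of that support and $y=w/(2-\gamma)$. This point is feasible, and

$$
\Theta(x,y)=\frac p{2-\gamma}-\frac{p+(1-\gamma)\|w\|^2}{2(2-\gamma)^2}\ge\frac{p/2}{2-\gamma}.
$$

Moreover $p\ge\bar\mu^2$. The ellipsoid method [21] therefore finds, in polynomial time, a feasible $(x,y)$ within a factor $1-\epsilon$ of the maximum of $\Theta$.

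Fix the numbers $\zeta_{cj}=y_{cj}/x_{cj}$ and define

$$
\Gamma(x')=\sum_c\Big(\sum_jx'_{cj}\big(\mu_{cj}\zeta_{cj}-\tfrac12\zeta_{cj}^2\big)-\sum_{i<j}K_{ij}\zeta_{ci}\zeta_{cj}x'_{ci}x'_{cj}\Big).
$$

Then $\Gamma(x)=\Theta(x,y)+\frac{1-\gamma}2\|y\|^2\ge\Theta(x,y)$. At an integral feasible $x'$, the number $\Gamma(x')$ is the objective value of the disjoint weights $\zeta_{cj}x'_{cj}$.

It remains to round $x$ without decreasing $\Gamma$. View its fractional entries as the edges of a bipartite graph between classes and examples. If there is any such edge, choose a simple cycle, or else a path between two vertices of degree one. Add $+h$ and $-h$ alternately along it.

The sums at interior vertices do not change. Each endpoint has only one fractional entry and an integer capacity, so feasibility is preserved while the entries stay in $[0,1]$. Each class meets at most two of the chosen edges, and two such edges have opposite signs. Because $K_{ij}\ge0$, the function $\Gamma$ is convex in $h$.

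We may thus move to an end of the allowed interval for $h$ without decreasing $\Gamma$. This makes at least one more entry integral. After at most $rn$ such steps, $x$ is integral. □

### G. Proof of Proposition IV.1

Give the example $0$ the weight $|P_c|^{-1}\sum_{x\in P_c}k(x,0)$, and give all other examples weight zero. The partial derivative of $l_c$ at the example $0$ vanishes. At an example $u>0$ it equals

$$
\frac1{|P_c|}\sum_{x\in P_c}k(x,0)\,k(0,u)\,(e^{xu}-1)<0 .
$$

Since $K$ is positive definite, this is the unique maximizer for every class. So $0$ is the only candidate, and any solution using only candidates has value at most $1/2$.

On the other hand, every $\mu_{cj}$ is at least $e^{-r^2\delta^2/2}$. Giving one example to each class shows that $\mathrm{OPT}\ge\frac r2e^{-r^2\delta^2}$. □
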